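# Identifiability of Boolean Matrix Tri-Factorization with Overlapping Clusters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Boolean matrix tri-factorization (BMTF) describes a binary matrix by $r_1$ clusters of rows, $r_2$ clusters of columns, and their interactions. The known uniqueness theorem for this model requires disjoint clusters. We allow each row to belong to $K_W$ clusters and each column to $K_H$ clusters. Our main result is a necessary and sufficient condition for identifiability, under a separation assumption whose constants cannot be lowered. It contains the disjoint case, and it applies even when every row and column lies in several clusters. We then prove two sharp thresholds for fixed $K_W$ and $K_H$. For $r_1\ge r_2$, identifiable factorizations start to exist at $r_2\sim K_W\log_2 r_1$. For random factors with polynomially related ranks, we determine how many rows and columns identifiability requires, including the leading constants.**

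***Index Terms*—Boolean matrix tri-factorization, identifiability, overlapping clusters, cover-free families, sharp thresholds.**

## I. Introduction

Boolean matrix factorization (BMF) represents a binary matrix as a product $\mathbf W\circ\mathbf H=\min(1,\mathbf{WH})$ of two binary matrices [1]. Kolomvakis, Vandaele and Gillis [2] introduced the three-factor model $\mathbf X=\mathbf W\circ\mathbf S\circ\mathbf H$, called BMTF. Here $\mathbf W$ groups the rows of $\mathbf X$, $\mathbf H$ groups its columns, and $\mathbf S$ records which groups interact. These groups can only be interpreted if the data determine them. Without constraints, this never happens when $\mathbf S$ is not square [2]. We therefore study the constrained model that the algorithm of [2] fits.

**Definition 1** (Sparse BMTF). *A binary matrix is $K$-sparse if each of its rows has at most $K$ ones. A $(K_W,K_H)$-sparse BMTF of $\mathbf X\in\{0,1\}^{m\times n}$ with ranks $(r_1,r_2)$ is an equality $\mathbf X=\mathbf W\circ\mathbf S\circ\mathbf H$ in which $\mathbf S\in\{0,1\}^{r_1\times r_2}$, $\mathbf W$ is $K_W$-sparse, and $\mathbf H^\top$ is $K_H$-sparse. It is identifiable if every $(K_W,K_H)$-sparse BMTF of $\mathbf X$ with these ranks arises from it by relabeling the clusters.*

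The main theorem of [2] concerns the orthogonal case $K_W=K_H=1$. It gives identifiability when no cluster is empty and the rows, as well as the columns, of $\mathbf S$ are distinct and non-zero. The experiments of [2] also use overlapping clusters, for which the question was left open.

The closest other results concern two-factor models. Uniqueness of BMF is studied in [3], [4]. In particular, [4] characterizes it through Boolean cones, and proves it when $\mathbf X$ has a permutation submatrix whose order is the Boolean rank. Lin and Xu [5] give a necessary and sufficient condition without such a submatrix, assuming that every response vector that the loading matrix can generate has positive probability. These results do not restrict the sparsity of competing factors, which is indispensable when $r_1\ne r_2$. Tri-factorizations in ordinary arithmetic are treated in [6], [7].

**Contribution and outline of the paper.** Section II introduces the conditions that we use. Section III characterizes identifiability for all $(K_W,K_H)$ under a separation assumption (Theorem 1), and shows that the constants in this assumption are optimal (Theorem 2). The theorem of [2] is a special case. Section IV determines, to first order, the ranks for which an identifiable sparse BMTF exists (Theorem 3). Section V gives the threshold on $m$ and $n$ for random factors (Theorem 4). Section VI lists some open questions.

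## II. Conditions on the Factors

We write $[r]=\{1,\dots,r\}$ and identify binary vectors with their supports. The $k$th *cluster* of $\mathbf W$ is $C_k=\{i\mid \mathbf W(i,k)=1\}$, and the *pattern* of row $i$ is $E_i=\{k\mid \mathbf W(i,k)=1\}$. Row $i$ is a *pure member* of cluster $k$ if $E_i=\{k\}$. The same terms apply to $\mathbf H^\top$, whose patterns are denoted $F_j$. Primes refer to a competing factorization, and "w.h.p." means with probability tending to one.

We first recall two classical notions [8], [9].

**Definition 2** (Cover-free and union-free matrices). *Let $\mathbf B$ have rows $b_1,\dots,b_r$, and put $b_A=\bigcup_{l\in A}b_l$. The matrix $\mathbf B$ is $d$-cover-free with margin $\Delta\geq 1$ if $|b_k\setminus b_A|\ge\Delta$ whenever $k\notin A$ and $|A|\le d$. The margin is $1$ unless specified. It is $d$-union-free if the sets $b_A$ with $|A|\le d$, including $b_\emptyset=\emptyset$, are distinct.*

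A $d$-cover-free matrix is $d$-union-free. Being $1$-union-free means having distinct non-zero rows.

**Definition 3** (Separation). *Let $\mathbf W\in\{0,1\}^{m\times r}$ be $K$-sparse and $\mathbf B\in\{0,1\}^{r\times n}$. The pair $(\mathbf W,\mathbf B)$ is $K$-separated if at least one of the following holds:*

- *(S1) $\mathbf B$ is $K^2$-cover-free.*
- *(S2) $\mathbf B$ is $K$-cover-free, and every cluster has a pure member.*
- *(S3) $\mathbf B$ is $K$-union-free, and every non-empty set of at most $K$ clusters is a pattern.*

*A sparse BMTF is separated if $(\mathbf W,\mathbf S\circ\mathbf H)$ is $K_W$-separated and $(\mathbf H^\top,(\mathbf W\circ\mathbf S)^\top)$ is $K_H$-separated.*

Our characterization involves two further properties.

**Definition 4** (Irreducible factors and essential entries). *A matrix $\mathbf W\in\{0,1\}^{m\times r}$ is irreducible if $\mathbf W=\mathbf W'\circ\mathbf Q$ with $\mathbf Q\in\{0,1\}^{r\times r}$ forces $\mathbf Q$ to be a permutation matrix. An entry of $\mathbf S$ is essential if flipping that entry alone changes $\mathbf W\circ\mathbf S\circ\mathbf H$.*

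Thus $\mathbf W$ is irreducible when the singletons form the only list of $r$ sets that generates all its patterns by unions. This is close to primality of Boolean matrices [10] and to the uniqueness question of [5]. It can be checked as follows.

**Lemma 1.** *Let $\mathbf W$ be $K$-sparse, and let $V_0$ be its set of clusters without a pure member.*

*(a) Suppose that distinct patterns share at most one cluster, which always holds if $K\le2$. Then $\mathbf W$ is irreducible if and only if every non-empty $V\subseteq V_0$ meets more than $|V|$ distinct patterns.*

*(b) If $C_k\neq\emptyset$ and $|C_k\cap C_l|<|C_k|/K$ for all $k\in V_0$ and $l\ne k$, then $\mathbf W$ is irreducible. In particular, this holds if $V_0=\emptyset$.*

*Proof.* Suppose that $\mathbf W$ is not irreducible. Then there is a generating list of $r$ sets for which $V=\{k\mid \{k\}\text{ is not listed}\}$ is non-empty. Clearly $V\subseteq V_0$. Call a listed set *large* if it has between $2$ and $K$ elements. There are at most $|V|$ large sets. For each $k\in V$ and $i\in C_k$, some large set $Q$ satisfies $k\in Q\subseteq E_i$.

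In (a), a large set lies in at most one distinct pattern, so $V$ meets at most $|V|$ patterns. Conversely, suppose that a non-empty $V\subseteq V_0$ meets at most $|V|$ patterns. These patterns and the singletons outside $V$, padded with empty sets, form a generating list that omits a singleton.

In (b), a large set containing $k\in V$ lies in $E_i$ for fewer than $|C_k|/K$ rows $i$. Hence each $k\in V$ belongs to more than $K$ large sets. This is impossible, since their sizes sum to at most $K|V|$. □

## III. Identifiability via Separation

We begin by showing that the properties in Definition 4 are always necessary.

**Lemma 2.** *In an identifiable sparse BMTF, every entry of $\mathbf S$ is essential, no cluster is empty, and $\mathbf W$ and $\mathbf H^\top$ are irreducible.*

*Proof.* Relabeling preserves the number of ones in each factor, so every entry of $\mathbf S$ is essential. This excludes empty clusters.

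Suppose that $C_k\subseteq C_l$ with $k\ne l$. As in the refinement procedure of [2], replace $C_l$ by $C_l\setminus C_k$ and $\mathbf S(k,:)$ by $\mathbf S(k,:)\vee\mathbf S(l,:)$. This preserves $\mathbf X$ and removes ones from $\mathbf W$, a contradiction. So no cluster contains another.

Now let $\mathbf W=\mathbf W'\circ\mathbf Q$. Since $|E_i|\le K_W$, we may discard redundant ones to make $\mathbf W'$ $K_W$-sparse. Then $(\mathbf W',\mathbf Q\circ\mathbf S,\mathbf H)$ is a sparse BMTF of $\mathbf X$, so $\mathbf W'=\mathbf W\boldsymbol\Pi$ for a permutation matrix $\boldsymbol\Pi$. Hence $\mathbf W=\mathbf W\circ\mathbf R$ with $\mathbf R=\boldsymbol\Pi\mathbf Q$. If $\mathbf R(k,l)=1$, then $C_k\subseteq C_l$, so $k=l$. As no cluster is empty, $\mathbf R=\mathbf I$, and $\mathbf Q$ is a permutation matrix. Transposing gives the result for $\mathbf H^\top$. □

For the converse, the key step turns a competing factorization of the data into a factorization of $\mathbf W$ itself.

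**Lemma 3.** *Let $\mathbf W$ be $t$-sparse, $\mathbf W'$ be $K$-sparse, and $\mathbf B$ be $tK$-cover-free with margin $\Delta$. Suppose that $\mathbf X=\mathbf W\circ\mathbf B$ and $\mathbf X'=\mathbf W'\circ\mathbf B'$ differ in fewer than $\Delta/(K+1)$ entries of each row. Then $\mathbf W=\mathbf W'\circ\mathbf Q$ for some binary $\mathbf Q$.*

*Proof.* Set $\mathbf Q(j,k)=1$ exactly when $C'_j\subseteq C_k$. Then $\mathbf W'\circ\mathbf Q\le\mathbf W$. Suppose that the inequality is strict at $(i,k)$. Then $i\in C_k$, and for each $j\in E'_i$ we can choose a row $i_j\in C'_j\setminus C_k$.

The set $A=\bigcup_{j\in E'_i}E_{i_j}$ omits $k$ and has at most $tK$ elements. In each of the at least $\Delta$ columns of $b_k\setminus b_A$, the matrix $\mathbf X$ has a one in row $i$ and zeros in all rows $i_j$. On the other hand,

$$\mathbf X'(i,:)=\bigcup_{j\in E'_i}b'_j\subseteq\bigcup_{j\in E'_i}\mathbf X'(i_j,:).$$

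So $\mathbf X$ and $\mathbf X'$ differ in at least $\Delta$ entries of these at most $K+1$ rows, a contradiction. □

**Lemma 4.** *Let $(\mathbf W,\mathbf B)$ be $K$-separated, with $\mathbf W$ irreducible. If $\mathbf W\circ\mathbf B=\mathbf W'\circ\mathbf B'$, where $\mathbf W'$ is $K$-sparse and has the same size as $\mathbf W$, then $\mathbf W'=\mathbf W$ up to a column permutation.*

*Proof.* Under (S1), apply Lemma 3 with $t=K$ and use irreducibility. In the other two cases it suffices to show that $\mathbf B'=\mathbf B$ up to a row permutation, since $K$-union-freeness then determines every pattern.

Under (S2), let $P$ consist of one pure member of each cluster, so that $\mathbf W(P,:)=\mathbf I$. Lemma 3 with $t=1$ gives $\mathbf I=\mathbf W'(P,:)\circ\mathbf Q$. Since $\mathbf I$ is irreducible, both factors are permutation matrices. Moreover, $\mathbf B=\mathbf W'(P,:)\circ\mathbf B'$.

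Under (S3), the product has $\sum_{s=1}^K\binom rs$ distinct non-zero rows. This is also the number of non-empty patterns available to $\mathbf W'$. Hence $\mathbf B'$ is $K$-union-free, and its unions of between $1$ and $K$ rows are exactly the non-zero rows of the product. This settles $K=1$. For $K\ge2$, no row of a $K$-union-free matrix contains another. The rows of $\mathbf B$, and also those of $\mathbf B'$, are therefore the inclusion-minimal non-zero rows of the product. □

**Theorem 1.** *For any $K_W,K_H\ge1$, a separated $(K_W,K_H)$-sparse BMTF is identifiable if and only if $\mathbf W$ and $\mathbf H^\top$ are irreducible and every entry of $\mathbf S$ is essential.*

*Proof.* Necessity is Lemma 2. For sufficiency, let $(\mathbf W',\mathbf S',\mathbf H')$ be another sparse BMTF of $\mathbf X$. Applying Lemma 4 to $\mathbf X$ and to $\mathbf X^\top$, we may relabel so that $\mathbf W'=\mathbf W$ and $\mathbf H'=\mathbf H$.

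It remains to treat $\mathbf S$ (compare [4, Th. 3]). The map $\mathbf T\mapsto\mathbf W\circ\mathbf T\circ\mathbf H$ is monotone and preserves $\vee$. It therefore equals $\mathbf X$ on all matrices between $\mathbf S$ and $\mathbf S\vee\mathbf S'$. Since the zeros of $\mathbf S$ are essential, $\mathbf S'\le\mathbf S$. The map then equals $\mathbf X$ on all matrices between $\mathbf S'$ and $\mathbf S$. Since the ones of $\mathbf S$ are essential, $\mathbf S'=\mathbf S$. □

Note that the competing factorization is only assumed to be sparse. For $K_W,K_H\le2$, all conditions of Theorem 1 can be tested in polynomial time, because Hall's theorem reduces Lemma 1(a) to bipartite matching. When there are pure members, conditions on $\mathbf S$ suffice.

**Corollary 1.** *Consider a $(K_W,K_H)$-sparse BMTF in which every row cluster and every column cluster has a pure member.*

*(a) It is identifiable if $\mathbf S$ is $K_W$-cover-free and $\mathbf S^\top$ is $K_H$-cover-free.*

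*(b) Suppose that all non-empty patterns allowed by the sparsity bounds occur in $\mathbf W$ and in $\mathbf H^\top$. Then it is identifiable if and only if $\mathbf S$ is $K_W$-union-free and $\mathbf S^\top$ is $K_H$-union-free.*

*Proof.* The pure members exhibit $\mathbf S$ as a submatrix of $\mathbf S\circ\mathbf H$, of $\mathbf W\circ\mathbf S$, and of $\mathbf X$. This gives separation and makes every entry essential. Lemma 1(b) and Theorem 1 then give identifiability.

For necessity in (b), suppose that two allowed patterns $A\ne A'$, with $A\neq\emptyset$, give the same union of rows of $\mathbf S$. Replace every occurrence of $A$ in $\mathbf W$ by $A'$. This preserves $\mathbf X$ and reduces the number of distinct non-empty patterns, so it is not a relabeling. The columns are treated symmetrically. □

For $K_W=K_H=1$, part (b) is [2, Th. 1] together with its converse. In general, union-freeness plays the role that the spark condition has in real dictionary learning [11].

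Lemma 3 and the triangle inequality also give a guarantee under adversarial noise. The same statement holds for columns.

**Corollary 2.** *Let $\mathbf X=\mathbf W\circ\mathbf S\circ\mathbf H$ be a sparse BMTF in which $\mathbf W$ is irreducible and $\mathbf S\circ\mathbf H$ is $K_W^2$-cover-free with margin $\Delta$. Let $\mathbf Y$ differ from $\mathbf X$ in fewer than $\Delta/(2K_W+2)$ entries per row. Then every sparse BMTF with the same parameters that fits $\mathbf Y$ within this bound has the row clusters of $\mathbf W$.*

Next, we show that the orders $K^2$ and $K$ in Definition 3 are exact.

**Theorem 2.** *For every $K\ge2$, Theorem 1 with $(K_W,K_H)=(K,1)$ becomes false if the row condition (S1) is weakened to $(K^2-1)$-cover-freeness, or if the row condition (S2) is weakened to $(K-1)$-cover-freeness.*

*Proof.* Both examples have $\mathbf H=\mathbf I$ and distinct non-zero columns in $\mathbf X$, so the column side satisfies (S3). A *line* of a grid $[g]^K$ means an axis-parallel line. There are $Kg^{K-1}$ lines, each point lies on $K$ of them, and two points share at most one.

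For (S2), let $\mathbf S$ be the point-line incidence matrix of $[K]^K$. It is square, $K$-sparse and $(K-1)$-cover-free. The BMTF $\mathbf I\circ\mathbf S\circ\mathbf I$ satisfies all the weakened conditions, but it has the competitor $\mathbf S\circ\mathbf I\circ\mathbf I$.

For (S1), let $D=2K^2$, $g=DK$ and $U=[g]^K$. Call the elements of $[D]$ *layers*. Take one cluster for each $u\in U$. For each $(u,\sigma)\in U\times[D]$, take a set $P_{u,\sigma}$ of $K-1$ new *auxiliary* clusters, and a row $(u,\sigma)$ with pattern $\{u\}\cup P_{u,\sigma}$. Finally, give each auxiliary cluster one pure member. The resulting $\mathbf W$ is irreducible by Lemma 1(a), since $V\subseteq U$ meets $D|V|$ patterns.

The columns of $\mathbf S$ are all the sets $T$ of clusters such that:

1. for every $u\in U$, some $P_{u,\sigma}$ is disjoint from $T$;
2. in each layer, at most $K-1$ of the patterns $\{u\}\cup P_{u,\sigma}$ are disjoint from $T$.

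The pure rows reveal the auxiliary part of $T$, and the row supplied by property 1 reveals whether $u\in T$. Hence all entries of $\mathbf S$ are essential and the columns of $\mathbf X$ are distinct. They are non-zero by property 2.

To check cover-freeness, let $k\notin A$ and $|A|\le K^2-1$. At least $K^2$ layers contain no auxiliary cluster of $A\cup\{k\}$. Among them, choose distinct layers $\sigma_0$ and $\sigma_u$ for $u\in A\cap U$. Let $T$ be the complement of

$$A\ \cup\bigcup_{u\in A\cap U}P_{u,\sigma_u}\ \cup\bigcup_{u\in U\setminus A}P_{u,\sigma_0}.$$

Then $k\in T$, $T\cap A=\emptyset$, and property 1 holds. No pattern of layer $\sigma_0$ misses $T$, and exactly one pattern of each layer $\sigma_u$ does. In any other layer, the patterns missing $T$ are disjoint $K$-subsets of $A$, so there are at most $K-1$ of them. Thus $T$ is a column, and $\mathbf S$ is $(K^2-1)$-cover-free.

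For the competitor, shrink each auxiliary cluster to its pure member. Replace the $|U|$ other clusters by the $DKg^{K-1}=|U|$ sets $\Gamma\times\{\sigma\}$, where $\Gamma$ is a line. The new matrix $\mathbf W'$ is $K$-sparse. A column of $\mathbf X$ has at most $K-1$ zeros in each layer, so each of its ones in that layer lies on a line without zeros. Every column is therefore a union of new clusters, that is, $\mathbf X=\mathbf W'\circ\mathbf S'\circ\mathbf I$ for some $\mathbf S'$. The cluster sizes have changed, so this is not a relabeling. □

## IV. A Sharp Threshold on the Ranks

We now ask how unequal the ranks of an identifiable BMTF can be, without assuming separation. Both bounds split the coordinates into $K_W$ blocks, as in the construction of generators of a power set in [12]. Our uniqueness proof first obtains approximate structure from a dense hypergraph of unions and then makes it exact. Ellis and Sudakov [13] used this strategy for disjoint unions.

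**Definition 5** (Code). *An $(\alpha,u)$-code on a set $\Omega$ is a family of subsets of $\Omega$, called words, such that:*

- *(C1) $|c\setminus c'|>u$ for all distinct words $c,c'$.*
- *(C2) For $T'\subseteq T\subseteq\Omega$ with $|T|\le u$, the fraction of words with $c\cap T=T'$ is positive and at most $\frac43\,2^{-|T|}$.*
- *(C3) For any list of $v$ subsets of $\Omega$, where $1\le v\le u$, fewer than $2v/\alpha$ words are unions of listed sets.*

**Lemma 5.** *Fix $\alpha\in(0,1/2)$ and $u\ge1$. If $q$ is large and $2^{\alpha q}\le N\le2^{(1-\alpha)q}$, there is an $(\alpha,u)$-code with $N$ words on $[q]$.*

*Proof.* There are $\Lambda\ge2^q/(q+1)$ subsets of size $\lfloor q/2\rfloor$. Draw $2N$ of them uniformly and independently. A given draw $c$ satisfies $|c\setminus c'|\le u$ for some other draw $c'$ with probability at most $2N(q+1)^{2u}/\Lambda=o(1)$. By Markov's inequality, w.h.p. there are $o(N)$ such draws. Delete them and keep the first $N$ remaining draws. This gives (C1).

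Each of the polynomially many events $c\cap T=T'$ has probability $2^{-|T|}+o(1)$. By Chebyshev's inequality and a union bound, w.h.p. all their frequencies among the first $N$ draws are $2^{-|T|}+o(1)$. Changing $o(N)$ draws preserves this, giving (C2).

Finally, let $w=\lceil2v/\alpha\rceil$. There are $2^{qv}$ lists of $v$ sets, each with at most $2^v$ unions. The probability that some list generates $w$ draws is at most $2^{qv}(2^{v+1}N/\Lambda)^w\le q^{O(1)}2^{-qv}=o(1)$. This gives (C3). □

**Lemma 6.** *Fix $K\ge1$ and $\alpha>0$, and let $u$ and $r$ be large enough. Take $(\alpha,u)$-codes $\mathcal B_1,\dots,\mathcal B_K$ on disjoint blocks $\Omega_1,\dots,\Omega_K$, with $r$ words in total and sizes differing by at most one. Call each set $c_1\cup\dots\cup c_K$ with $c_t\in\mathcal B_t$ a row. If every row is a union of at most $K$ members of a list of $r$ sets, then this list consists of the $r$ words.*

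*Proof.* The case $K=1$ is immediate, so let $K\ge2$ and $N=r/K$. Fix a prime $M>\max(K,2K/\alpha)$ and set

$$\delta=K^{-K-3}/40,\qquad \mu=(\delta K^{-K})^{M^K},\qquad \eta=\mu/M^4.$$

Choose an integer $h$ with $\frac43 2^{-h}<\eta/2$, and assume $u\ge K\max(h,M)$. All asymptotics are for $r\to\infty$.

Call the $r$ entries of the list *atoms*. For each row, fix an ordered $K$-tuple of atoms whose union is that row, allowing repetitions. We say that the row *uses* these atoms. Different rows have different tuples. For an atom $a$ and a word $c$, call $(a,c)$ *heavy* if at least $\eta N^{K-1}$ rows use $a$ and have $c$ as one of their words.

*Step 1: for each $t$, all but at most $\delta N^K$ rows use an atom that is heavy with their $t$th word.*

Suppose not, and let $G$ be the set of tuples of the exceptional rows. Its density among all $r^K$ tuples exceeds $\delta K^{-K}$. Draw independent uniform atoms $a_{s,x}$ for $s\in[K]$ and $x\in\mathbb Z_M$. Applying Jensen's inequality once in each coordinate shows that all $M^K$ tuples $(a_{1,x_1},\dots,a_{K,x_K})$ belong to $G$ with probability at least $\mu$. This is the box argument of Erdős [14].

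Consider the $M^2$ tuples $(a_{s,x+sy})_{s\in[K]}$, where $x,y\in\mathbb Z_M$. Any two share at most one draw. Say that two of them *collide* if both lie in $G$ and their rows have the same $t$th word. To bound the probability of a collision, condition on the first tuple, and suppose that it lies in $G$ with $t$th word $c$.

If no draw is shared, the collision probability is $O(1/N)\le\eta$, since $O(N^{K-1})$ rows have the word $c$. If one draw $a$ is shared, then $(a,c)$ is not heavy, so the probability is at most $\eta N^{K-1}/r^{K-1}\le\eta$.

Since $\binom{M^2}{2}\eta<\mu$, some outcome has all these tuples in $G$ and no collision. The $KM$ sets $a_{s,x}\cap\Omega_t$ then generate $M^2>2KM/\alpha$ words. This contradicts (C3).

*Step 2: at most $K^{-K}N/10$ words are missing from the list.*

An atom is used by at most $Kr^{K-1}$ rows, so it is heavy with at most $K^K/\eta$ words of each code. Hence only $O(N^{K-1})$ rows have two words that are heavy with a common atom. Discard these rows and the exceptional rows of Step 1. Call the remaining rows *regular*. There are at least $(1-K\delta-o(1))N^K$ of them.

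A regular row $c_1\cup\dots\cup c_K$ uses $K$ distinct atoms, which we may label $a_1,\dots,a_K$ so that each $(a_t,c_t)$ is heavy. For $s\ne t$, heaviness implies that $a_t\cap\Omega_s$ lies in at least a fraction $\eta/2$ of the words of $\mathcal B_s$. By (C2), $|a_t\cap\Omega_s|<h$. The atoms cover the row, so $|c_t\setminus a_t|\le Kh\le u$. By (C1), $c_t$ is the only word of $\mathcal B_t$ containing $a_t\cap\Omega_t$.

Thus an atom used by a regular row is contained in at most $(1+o(1))N^{K-1}$ rows. If it meets two blocks, (C2) with $|T|=1$ improves this bound to $(2/3+o(1))N^{K-1}$. Let $b$ be the number of atoms that are used by a regular row and meet two blocks. Counting uses gives

$$K(1-K\delta-o(1))N^K\le\big(KN-b/3+o(N)\big)N^{K-1},$$

so $b\le(3K^2\delta+o(1))N$. These $b$ atoms are used by at most $(2K^2\delta+o(1))N^K$ rows. Every other regular row has $a_t=c_t$ for all $t$.

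Therefore at most $(3K^2\delta+o(1))N^K$ rows have a missing word. Each code then has at most $(3K^2\delta+o(1))N$ missing words. Their total number $g$ is at most $4K^3\delta N=K^{-K}N/10$.

*Step 3: no word is missing.*

Suppose that $g\ge1$. The number of rows with exactly one missing word is at least

$$g(N-1-g)^{K-1}\ge0.9\,gN^{K-1}.$$

Call an atom *foreign* if it is not a word. There are at most $g$ foreign atoms. By (C1), a row contains no words other than its own, so each of the rows just counted uses a foreign atom. At most $K^2g^2r^{K-2}\le0.1\,gN^{K-1}$ rows use two or more foreign atoms.

Suppose that a row with missing word $c_t$ uses only one foreign atom $a$. Then $a\cap\Omega_t=c_t$. Since $a$ is foreign, it also meets another block. By (C1) and (C2), it is contained in at most $0.7N^{K-1}$ rows. Altogether we obtain $0.9\,gN^{K-1}\le(0.1+0.7)\,gN^{K-1}$, a contradiction. □

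**Theorem 3.** *Fix $K_W,K_H\ge1$ and $\varepsilon>0$.*

*(a) Every identifiable $(K_W,K_H)$-sparse BMTF satisfies $r_1\le K_W(2^{\lceil r_2/K_W\rceil}-1)$. In particular, $r_2\ge K_W\log_2r_1-O(1)$.*

*(b) If $r_1$ is large enough and $(1+\varepsilon)K_W\log_2r_1\le r_2\le r_1$, there is an identifiable $(K_W,K_H)$-sparse BMTF with ranks $(r_1,r_2)$.*

*Proof.* Let $K=K_W$, and split $[r_2]$ into $K$ blocks whose sizes differ by at most one.

(a) Each row of $\mathbf W\circ\mathbf S$ is a union of at most $K$ non-empty sets, each contained in one block. If the bound fails, there are fewer than $r_1$ such sets. Taking them as rows of $\mathbf S'$, padded with zero rows, gives a sparse BMTF of $\mathbf X$ with an empty cluster. By Lemma 2, this is not a relabeling of an identifiable BMTF.

(b) For a uniformly random $\mathbf S$, the conditions of Corollary 1(a) fail with probability at most

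$$r_1^{K+1}(1-2^{-K-1})^{r_2}+r_2^{K_H+1}(1-2^{-K_H-1})^{r_1}.$$

This tends to zero if $\kappa\ln r_1\le r_2\le r_1$, for a suitable constant $\kappa$. In that range, take $\mathbf W$ and $\mathbf H$ to be identity matrices.

If $r_2<\kappa\ln r_1$, there is a fixed $\alpha>0$ for which Lemma 5 provides codes on the blocks as in Lemma 6, with $r=r_1$ and $u>K_H$. Let the rows of $\mathbf S$ be the words, and let the patterns of $\mathbf W$ be all choices of one word per block. Put $\mathbf H=\mathbf I$.

For any competitor, Lemma 6 shows that $\mathbf S'\circ\mathbf H'=\mathbf S$ after relabeling. A row of $\mathbf X$ contains only its own words and needs all of them, so $\mathbf W'=\mathbf W$. By (C2), $\mathbf X^\top$ is $K_H$-cover-free. Lemma 4 under (S2) gives $\mathbf H'=\mathbf I$ after relabeling, and hence $\mathbf S'=\mathbf S$. □

## V. A Sharp Threshold for Random Factors

Fix $K_W,K_H\ge1$ and $p\in(0,1)$. Let each $E_i$ be a uniform $K_W$-subset of $[r_1]$ and each $F_j$ a uniform $K_H$-subset of $[r_2]$. Let each entry of $\mathbf S$ equal one with probability $p$. All choices are independent. When $K_W,K_H\ge2$, this model has no pure members. Define

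$$\rho_K=1-(1-p)^{K-1},\qquad \theta(K,\beta)=\inf_{0<s\le1}\frac{1+s\beta}{1-\rho_K^{\,s}}.$$

**Theorem 4.** *Let $r_1\to\infty$ with $\ln r_2/\ln r_1\to\beta\in(0,\infty)$, and put*

$$m^*=\theta(K_W,\beta)\,\frac{r_1\ln r_1}{K_W},\qquad n^*=\theta(K_H,1/\beta)\,\frac{r_2\ln r_2}{K_H}.$$

*For every fixed $\varepsilon\in(0,1)$, the following hold.*

*(a) If $m\ge(1+\varepsilon)m^*$ and $n\ge(1+\varepsilon)n^*$, the random sparse BMTF is identifiable w.h.p.*

*(b) If $m\le(1-\varepsilon)m^*$ or $n\le(1-\varepsilon)n^*$, then w.h.p. it is not identifiable.*

*Proof.* Write $K=K_W$, $r=r_1$, $\rho=\rho_K$ and $L=\ln r$. Each statement about rows below has a counterpart for columns, obtained by transposition.

(a) We verify the conditions of Theorem 1.

*Separation.* Fix $k\notin A$ with $|A|\le K^2$. Let $G$ be the set of $\ell$ for which $\mathbf S(k,\ell)=1$ and $\mathbf S(A,\ell)=\mathbf 0$. By Chernoff's bound, $|G|=\Omega(r_2)$ except with probability $e^{-\Omega(r_2)}$. Given this, $\Omega(n)$ columns satisfy $F_j\subseteq G$, except with probability $e^{-\Omega(n)}$. There are polynomially many pairs $(k,A)$. Hence w.h.p. $\mathbf S\circ\mathbf H$ is $K^2$-cover-free with margin $\Omega(n)$.

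*Essential entries.* Appending rows to $\mathbf W$ or columns to $\mathbf H$ preserves essential entries and irreducibility. We may thus assume $m=\lceil(1+\varepsilon)m^*\rceil$ and $n=\lceil(1+\varepsilon)n^*\rceil$. Put $\lambda=(1+\varepsilon)\theta(K,\beta)$. Choose $s\in(0,1]$, then $\tau\in(0,1-\rho)$, and then $\gamma>0$, such that

$$1+s\beta+s\gamma\ln(1/\tau)<\lambda\big(1-(\rho+\tau)^s\big).\tag{1}$$

For a fixed $k$, scan the rows in order. Select row $i$ if $k\in E_i$ and $E_i\setminus\{k\}$ is disjoint from all previously selected patterns. Let $d_k$ be the number selected. As long as fewer than $L^2$ rows have been selected, the next row is selected with conditional probability at least $\frac Kr\big(1-\frac{K^2L^2}{r-1}\big)$. So $d_k$ stochastically dominates $\min(L^2,Z)$, where $Z$ is binomial with mean $(\lambda+o(1))L$. For fixed $y\in(0,1)$, it follows that

$$\mathbb E\,y^{d_k}\le y^{L^2}+\mathbb E\,y^Z\le r^{-\lambda(1-y)+o(1)}.\tag{2}$$

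Call a selected row $i$ *free* for $(k,\ell)$ if $\mathbf S(E_i\setminus\{k\},\ell)=\mathbf 0$. Given $\mathbf W$, the number $\nu_{k\ell}$ of free rows is binomial with parameters $d_k$ and $1-\rho$. Apply Markov's inequality to $\tau^{\nu_{k\ell}}$, take a union bound over $\ell$, and use $\min(1,z)\le z^s$. This gives

$$\mathbb P\big(\min_\ell\nu_{k\ell}\le\gamma L\mid\mathbf W\big)\le\big(r_2\,\tau^{-\gamma L}(\rho+\tau)^{d_k}\big)^s.$$

By (1) and (2), the right-hand side has expectation $o(1/r)$. So w.h.p. every pair $(k,\ell)$ has $\Omega(L)$ free rows and, symmetrically, $\Omega(L)$ free columns.

Fix $(k,\ell)$ and condition on $\mathbf W$, $\mathbf H$, $\mathbf S(k,:)$ and $\mathbf S(:,\ell)$. This determines its free rows $i$ and free columns $j$. Suppose that there are $\Omega(L)$ of each. The $\Omega(L^2)$ blocks $(E_i\setminus\{k\})\times(F_j\setminus\{\ell\})$ of $\mathbf S$ are disjoint and have not been exposed. Each is zero with probability $(1-p)^{(K_W-1)(K_H-1)}$, independently. If one is zero, then $\mathbf X(i,j)=\mathbf S(k,\ell)$ for either value of this entry, so the entry is essential. The failure probability is $e^{-\Omega(L^2)}$, which permits a union bound over $(k,\ell)$.

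*Irreducibility.* We have shown that w.h.p. every cluster has $\Omega(L)$ members. The probability that some two clusters share three members is at most $r^2(mK^2/r^2)^3=o(1)$. Hence Lemma 1(b) applies, which completes (a).

(b) By symmetry, suppose that $m\le(1-\varepsilon)m^*$. Call $(k,\ell)$ *masked* if $\mathbf S(E_i\setminus\{k\},\ell)\ne\mathbf 0$ for every $i\in C_k$. This is the analogue of a disguised item in group testing [15]. A masked entry is not essential, so by Lemma 2 it suffices to find one. Deleting rows preserves masking, so take $m=\lfloor(1-\varepsilon)m^*\rfloor$, and put $\lambda=(1-\varepsilon)\theta(K,\beta)$.

Each cluster size is binomial with mean $(\lambda+o(1))L$. For fixed $x\in[0,\lambda]$, Stirling's formula gives

$$\mathbb P(|C_k|\le xL)\ge r^{-J-o(1)},\qquad J=\lambda-x+x\ln(x/\lambda).$$

The cluster sizes are sums of independent indicator vectors of uniform $K$-subsets, so they are negatively associated [16]. In particular, the events $\{|C_k|\le xL\}$ have non-positive pairwise covariances. If $J<1$, Chebyshev's inequality shows that w.h.p. at least $r^{1-J-o(1)}$ of them occur.

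For $K=1$ we have $\lambda<1$. Taking $x=0$ produces an empty cluster, whose entries are masked.

For $K\ge2$, the function $f(s)=1+s\beta-\lambda(1-\rho^s)$ is positive on $[0,1]$. Let $s$ minimize it there, so that $sf'(s)\le0\le(1-s)f'(s)$. With $x=\lambda\rho^s$, we have $f'(s)=\beta+x\ln\rho$, and therefore

$$1-J=f(s)-sf'(s)>0,\qquad 1-J+\beta+x\ln\rho=f(s)+(1-s)f'(s)>0.\tag{3}$$

W.h.p. all clusters have at most $L^2$ members. Each set $\Gamma_k=\bigcup_{i\in C_k}E_i$ then meets at most $K^2L^4$ others. We can thus greedily choose $r^{1-J-o(1)}$ clusters of size at most $xL$ whose sets $\Gamma_k$ are disjoint.

Given $\mathbf W$, the masking events for these $k$ and all $\ell$ depend on disjoint sets of entries of $\mathbf S$, so they are independent. Each is an intersection of at most $xL$ increasing events of probability $\rho$. Increasing events of independent bits are positively correlated [17], so each masking event has probability at least $\rho^{xL}$. The sum of their probabilities is at least $r^{1-J+\beta+x\ln\rho-o(1)}$, which tends to infinity by (3). Hence w.h.p. one of them occurs. □

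For example, let $K_W=K_H=2$, $p=1/2$ and $r_1=r_2=r$. Then $\theta(2,1)=4$, and the threshold is $m^*=n^*=2r\ln r$. Above the threshold, the proof gives margins $\Omega(n)$ and $\Omega(m)$. By Corollary 2, the clusters then remain determined when a small constant fraction of every row and column is corrupted.

## VI. Conclusion

We have extended the identifiability theorem for BMTF from disjoint clusters to arbitrary sparsity levels. Under separation, uniqueness fails only through a reducible membership matrix or an inessential entry of $\mathbf S$, and the cover-freeness orders that we require are optimal. We also obtained sharp thresholds on the ranks and, for random factors, on the dimensions of the data. It remains open to characterize identifiability without separation, and to determine both thresholds when $K_W$ and $K_H$ grow with the ranks.
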